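# AN ENTROPY CONDITION FOR STRONG CONSISTENCY OF MAXIMUM PRODUCT OF SPACINGS ESTIMATES, WITH APPLICATIONS TO MIXTURES OF UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Hahn proved strong consistency of asymptotic maximum product of spacings (AMPS) estimates under conditions on a compactification of the model and on pointwise envelopes of its densities. For independent observations from a continuous univariate distribution, we replace these conditions by a single weaker one: the probabilities that the model assigns to $m$ quantile cells should have one-sided entropy $o(m)$. This condition makes every AMPS sequence strongly consistent in the Kolmogorov distance, and it has a version for models that grow with the sample size. For convex models whose densities relative to the true distribution are uniformly integrable, it is also necessary. For the same models we characterize strong consistency in total variation. As an application, consider mixtures of $k_n$ unimodal densities, or of $k_n$ location-scale copies of an arbitrary density, with unrestricted parameters. When the true distribution is a finite mixture in the model, all AMPS sequences are strongly $L^1$ consistent if and only if $k_n=o(n)$.

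*Key words and phrases:* Asymptotic MPS estimator, entropy, $L^1$ consistency, mixture, necessary and sufficient condition, spacing, unimodal density.

## 1. Introduction

Maximum likelihood can fail in simple models because a density can be made arbitrarily large at one observation. The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) avoids this difficulty by using the probabilities of the intervals between the observations.

Let $X_1,X_2,\ldots$ be i.i.d. with an atomless distribution $P_0$ on $\mathbb R$ and distribution function $F_0$. Put $N=n+1$. The order statistics of the first $n$ observations divide the line into intervals $I_1,\ldots,I_N$, open on the left and closed on the right, which we call spacings. For a probability measure $Q$, write

$$
D_j=P_0(I_j),\qquad Y_j(Q)=\frac{Q(I_j)}{D_j},\qquad R_n(Q)=\frac1N\sum_{j=1}^N\log Y_j(Q). \tag{1.1}
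$$

An MPS estimate maximizes $\prod_jQ(I_j)$, or equivalently $R_n(Q)$, over the model. An asymptotic MPS (AMPS) estimate is only required to do asymptotically as well as $P_0$.

Shao and Hahn (1999a), cited below as SH, proved that all AMPS sequences are consistent under three assumptions: a suitable compactification in the sense of Bahadur (1971), an identification condition, and boundedness of local envelopes of the densities outside small closed sets. They deduced $L^1$ consistency for unimodal densities. These assumptions are pointwise, although the product of spacings does not depend on pointwise values of densities. They also leave open how large a model can be before the method fails.

We show that the relevant quantity is the size of the model at the resolution of the spacings. Divide the line into $m$ cells of equal $P_0$-probability, and count the vectors needed to bound the cell probabilities of the model approximately from above. For every model the logarithm of this number is $O(m)$. Our condition is that it be $o(m)$. The results are as follows.

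1. The condition implies strong consistency of all AMPS sequences in the Kolmogorov distance (Theorem 3.1). No densities, compactification or identification condition are needed, and a version of the condition covers models depending on $n$.
2. For a convex model with uniformly integrable densities relative to $P_0$, the condition is necessary and sufficient (Theorem 3.2). For such a model, all AMPS sequences are strongly consistent in total variation exactly when, in addition, weak convergence to $P_0$ within the model implies convergence in total variation (Theorem 3.3).
3. The general theorem of SH follows. Its conclusion holds in total variation, and for this its identification condition can be deleted (Corollary 3.2).
4. Unimodal densities can be replaced by mixtures of $o(n)$ unimodal densities, and $o(n)$ is the exact threshold when the truth is a finite mixture in the model (Theorem 4.2).

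Section 2 reviews earlier work and gives three lemmas. Section 3 contains the general theorems, and Section 4 treats mixtures.

## 2. Remarks and lemmas

Ranneby (1984) gave a general consistency theorem for the MPS method and applied it to normal mixtures. Ekström (1996, 1998) obtained strong and more general versions. Shao and Hahn (1999b) treated monotone hazard rates. Shao (2001) gave further general consistency theorems and explicit estimators of monotone and unimodal distributions. Other functions of the spacings were studied by Ekström (2001) and Ghosh and Jammalamadaka (2001), and multivariate analogues by Ranneby *et al.* (2005) and Kuljus and Ranneby (2015); see Ekström (2008) for a review. We consider only the univariate logarithmic criterion. To our knowledge, the earlier consistency theorems give sufficient conditions for a fixed model, and neither a characterization nor a threshold for the number of mixture components was known.

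Several of our ideas have antecedents. The form of the entropy condition comes from the uniform law of large numbers of Vapnik and Chervonenkis (1981). Passing from Rademacher averages to entropy by Gaussian comparison is a technique of Giné and Zinn (1984). Truncation of a spacing criterion appears in Ranneby (1984), and separate treatment of a small exceptional set of spacings appears in SH. Mixing a candidate with the true distribution is a device of Wang (1985) and Pfanzagl (1988).

Let $\mathcal P_n$ be families of probability measures on $\mathbb R$. We call $\hat P_n\in\mathcal P_n$ an *AMPS sequence* if

$$
\liminf_{n\to\infty}R_n(\hat P_n)\ge0\quad\text{a.s.} \tag{2.1}
$$

This is the criterion in Lemma 2.1 of SH. It is implied by their defining requirement, $\liminf_n\prod_jY_j(\hat P_n)\ge1$, and all our counterexamples meet that stronger requirement. Our theorems therefore hold under either definition. If $P_0\in\mathcal P_n$, maximizers of the product of spacings satisfy (2.1).

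Write $\|\cdot\|_1$ for the total variation norm, which is the $L^1$ norm for densities. Write $\|Q-P\|_\infty$ for the Kolmogorov distance between the distribution functions, and $\lambda$ for Lebesgue measure. For $K\ge1$ and $b>0$, define

$$
T_{n,K}(Q)=\frac1N\sum_j\bigl(Y_j(Q)\wedge K\bigr),\qquad \Delta_n(Q)=\sum_j|Q(I_j)-D_j|,
$$

$$
A_n(K)=\frac1N\sum_j\log^+\frac1{\sqrt K\,ND_j},\qquad B_n(b)=\sum_j\Bigl(D_j-\frac bN\Bigr)^+ .
$$

A statement holds *with high probability* (w.h.p.) if, for some $c>0$ and all large $n$, it holds outside an event of probability at most $e^{-cn}$. It then holds almost surely for all large $n$.

**LEMMA 2.1.** *For fixed $K\ge1$ and $b>0$, w.h.p. $A_n(K)\le3K^{-1/2}$ and $B_n(b)\le3e^{-b/2}$. For each $s>0$, the proportion of indices with $ND_j\le s$ tends almost surely to $1-e^{-s}$.*

PROOF. The vector $(ND_j)_j$ has the law of $(E_j/\bar E)_j$, where the $E_j$ are independent standard exponential variables with average $\bar E$ (Pyke (1965)). W.h.p. $1/2\le\bar E\le2$. On this event $A_n(K)$ and $B_n(b)$ are bounded by the averages of $\log^+(2/(\sqrt KE_j))$ and $(2E_j-b)^+$, respectively. These variables have means at most $2K^{-1/2}$ and $2e^{-b/2}$, and their moment generating functions are finite near zero. Chernoff's bound gives the first assertion.

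For the second, apply the same bound to $\bar E$ and to the proportions of $E_j$ below $s(1\pm\delta)$. Then use the Borel–Cantelli lemma and let $\delta\downarrow0$. □

Any collection of at most $\theta N$ spacings has $P_0$-probability at most $\theta b+B_n(b)$. In particular, $\max_jD_j\to0$ almost surely. Monotonicity of distribution functions gives

$$
\|Q-P_0\|_\infty\le\Delta_n(Q)+\max_jD_j. \tag{2.2}
$$

**LEMMA 2.2.** *If $Q$ is a probability measure with $R_n(Q)>-\infty$, then*

$$
\Delta_n(Q)\le2B_n(b)+2b\Bigl\{2\bigl[T_{n,K}(Q)-1-R_n(Q)+K^{-1/2}+A_n(K)\bigr]\Bigr\}^{1/2}.
$$

PROOF. For $y>0$,

$$
\log y\le(y\wedge K)-1-\tfrac12\{(1-y)^+\}^2+\log^+(y/K).
$$

Moreover,

$$
\log^+\frac{Y_j}K\le\frac{NQ(I_j)}{\sqrt K}+\log^+\frac1{\sqrt K\,ND_j}.
$$

Averaging over $j$ shows that $N^{-1}\sum_j\{(1-Y_j)^+\}^2$ is at most the expression in braces in the statement. Since $Q$ and $P_0$ have equal mass,

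$$
\Delta_n(Q)=2\sum_jD_j(1-Y_j)^+\le2B_n(b)+\frac{2b}N\sum_j(1-Y_j)^+.
$$

The Cauchy–Schwarz inequality finishes the proof. □

**LEMMA 2.3.** *Let $Z=\sum_jz(I_j)$, where $z$ is a measurable function of intervals with values in $[0,K]$, or let $Z$ be a countable supremum of such sums. Inserting one observation changes $Z$ by an amount in $[-K,2K]$. For $t>0$, each of the events $\{\pm(Z-\mathbb EZ)\ge Nt\}$ has probability at most $\exp(-2nt^2/(9K^2))$.*

PROOF. An insertion replaces one summand by two. Hence, as a function of any one observation, $Z$ ranges over an interval of length at most $3K$. McDiarmid's (1989) inequality bounds either tail at distance $u$ by $\exp(-2u^2/\sum_ic_i^2)$ when these ranges have lengths $c_i$. □

## 3. Consistency theorems

For $1\le k\le m$, let $J_k=\{x:(k-1)/m<F_0(x)\le k/m\}$, with $\{F_0=0\}$ added to $J_1$. These *cells* are intervals of $P_0$-probability $1/m$. Transporting the observations and all measures by $F_0$ almost surely preserves $D_j$, $Q(I_j)$ and $Q(J_k)$. In arguments involving only these quantities, we may take $P_0$ uniform on $[0,1]$.

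**DEFINITION 3.1.** Let $w\in[0,1]^m$ satisfy $\sum_kw_k\le1$. A probability measure $Q$ is *$\varepsilon$-dominated* by $w$ if

$$
Q(J_k)\le w_k+\varepsilon/m\quad\text{for all but at most }\varepsilon m\text{ indices }k.
$$

Let $H_m(\varepsilon,\mathcal P)$ be the logarithm of the least number of such vectors needed so that every $Q\in\mathcal P$ is $\varepsilon$-dominated by one of them.

Rounding cell probabilities down to multiples of $\varepsilon/m$ shows that $H_m(\varepsilon,\mathcal P)\le m\log(e+e/\varepsilon)$ for every family. We shall often use the fact that, if nonnegative numbers sum to at most $\varepsilon^2$, then at most $\varepsilon m$ of them exceed $\varepsilon/m$.

**CONDITION H.** For every $\varepsilon\in(0,1)$ and every positive integer $L$, $H_{Ln}(\varepsilon,\mathcal P_n)=o(n)$.

For a fixed family $\mathcal P$, this says that $H_m(\varepsilon,\mathcal P)=o(m)$ for every $\varepsilon$.

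**THEOREM 3.1.** *Let $P_0$ be atomless and let $(\mathcal P_n)$ satisfy Condition H. For each $\delta>0$ there is $c>0$ such that, w.h.p., every $Q\in\mathcal P_n$ with $R_n(Q)\ge-c$ satisfies $\Delta_n(Q)\le\delta$. Consequently, every AMPS sequence satisfies*

$$
\Delta_n(\hat P_n)\to0\quad\text{and}\quad\|\hat P_n-P_0\|_\infty\to0\qquad\text{a.s.}
$$

The proof rests on a one-sided uniform law for $T_{n,K}$.

**LEMMA 3.1.** *Let $n\ge2$, $K\ge1$, $t>0$ and $\varepsilon\in(0,1)$, and let $L$ be a positive integer. For any family $\mathcal P$,*

$$
\sup_{Q\in\mathcal P}T_{n,K}(Q)\le1+t+3K\bigl(\varepsilon L+L^{-1/2}+N^{-1}\bigr)
$$

*outside an event of probability at most*

$$
\exp\Bigl\{H_{Ln}(\varepsilon,\mathcal P)+nL\varepsilon\log\frac e\varepsilon-\frac{2nt^2}{9K^2}\Bigr\}.
$$

PROOF. Take $P_0$ uniform and $m=Ln$. Fix a vector $w$ as in Definition 3.1 and a set $G$ of at most $\varepsilon m$ indices. Put $z(I)=K$ if the interval $I$ meets a cell indexed by $G$. Otherwise put

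$$
z(I)=K\wedge\frac1{\lambda(I)}\sum_{k:\,J_k\cap I\ne\emptyset}\Bigl(w_k+\frac\varepsilon m\Bigr).
$$

Let $Z=\sum_jz(I_j)$. If $w$ $\varepsilon$-dominates $Q$ with exceptional set $G$, then $NT_{n,K}(Q)\le Z$.

We bound $\mathbb EZ$. Let $\nu_k$ be the number of observations in $J_k$, so that $\mathbb E\nu_k=1/L$. A spacing that meets $J_k$ either contains $k/m$ or ends at an observation in $J_k$. We use the bound $z\le K$ for three kinds of spacings:

- those meeting a cell indexed by $G$, whose expected number is at most $\varepsilon m(1+1/L)\le2\varepsilon Ln$;
- those shorter than $1/(n\sqrt L)$, whose expected number is at most $N/\sqrt L$, since $\Pr(D_j<s)\le ns$;
- the first and the last spacing.

For the remaining spacings, identify $0$ with $1$. Let $\ell(x)$ be the length of the arc containing $x$ when the observations divide this circle into $n$ arcs. Since $\int_0^1dx/\ell(x)=n$, rotation invariance gives $\mathbb E[1/\ell(x)]=n$ for every $x$. The remaining spacings are such arcs, and together they contribute at most

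$$
\sum_k\Bigl(w_k+\frac\varepsilon m\Bigr)\Bigl(\frac1{\ell(k/m)}+n\sqrt L\,\nu_k\Bigr).
$$

The expectation of this sum is at most $(1+\varepsilon)n(1+L^{-1/2})$. Therefore

$$
\mathbb EZ/N\le1+3K\bigl(\varepsilon L+L^{-1/2}+N^{-1}\bigr).
$$

There are at most $(e/\varepsilon)^{\varepsilon m}$ choices of $G$. Apply Lemma 2.3 and take a union bound over $G$ and a minimal collection of vectors $w$. □

PROOF OF THEOREM 3.1. Given $K$ and $t$, choose $L$ with $3KL^{-1/2}\le t$. Then choose $\varepsilon$ with $3K\varepsilon L\le t$ and $L\varepsilon\log(e/\varepsilon)\le t^2/(9K^2)$. By Lemma 3.1 and Condition H, w.h.p. the supremum of $T_{n,K}$ over $\mathcal P_n$ is at most $1+4t$. Renaming $t$, we have

$$
\sup_{Q\in\mathcal P_n}T_{n,K}(Q)\le1+t\quad\text{w.h.p., for every }K\ge1\text{ and }t>0. \tag{3.1}
$$

Now choose $b$ with $6e^{-b/2}\le\delta/2$. Choose $K$ large and $c$ small so that $2b\{2(2c+4K^{-1/2})\}^{1/2}\le\delta/2$. Lemmas 2.1 and 2.2, together with (3.1) for $t=c$, give the first assertion. The second follows from the Borel–Cantelli lemma and (2.2). □

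We turn to necessity. A family $\mathcal P$ is *uniformly integrable* if its members are absolutely continuous with respect to $P_0$ and

$$
\eta(K):=\sup_{Q\in\mathcal P}\int\Bigl(\frac{dQ}{dP_0}-K\Bigr)^+dP_0\to0\quad\text{as }K\to\infty.
$$

Boundedness of the densities in $L^p(P_0)$ for some $p>1$ suffices.

Any family of continuous distribution functions has a countable subset that is dense in the Kolmogorov distance, and $T_{n,K}$ is continuous in that distance. The suprema and choices below can therefore be taken over a countable set, and are measurable.

**THEOREM 3.2.** *Let $\mathcal P$ be a convex family of atomless distributions containing $P_0$ and at least one other member. Consider the statements:*

(a) *every AMPS sequence in $\mathcal P$ satisfies $\|\hat P_n-P_0\|_\infty\to0$ a.s.;*

(b) *$\limsup_n\mathbb E\sup_{Q\in\mathcal P}T_{n,K}(Q)\le1$ for every $K\ge1$;*

(c) *$\mathcal P$ satisfies Condition H.*

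*Then* (a) *and* (b) *are equivalent, and* (c) *implies both. If $\mathcal P$ is uniformly integrable, all three are equivalent.*

Two lemmas are needed. The first turns an excess in $T_{n,K}$ into an inconsistent estimate.

**LEMMA 3.2.** *Fix $P_1\ne P_0$, $K\ge1$ and $c\in(0,1/2]$. There are $\kappa,\delta>0$ such that, whenever $T_{n,K}(Q)\ge1+2c$, some convex combination $Q^*$ of $P_0$, $P_1$ and $Q$ satisfies*

$$
R_n(Q^*)\ge\kappa\quad\text{and}\quad\|Q^*-P_0\|_\infty\ge\delta.
$$

PROOF. Put $t=c/K^2$ and $Q'=(1-t)P_0+tQ$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
R_n(Q')\ge\frac1N\sum_j\log\{1+t((Y_j(Q)\wedge K)-1)\}\ge2tc-t^2K^2=tc.
$$

Let $\kappa=tc/2$, $s=1-e^{-\kappa}$ and $Q''=(1-s)Q'+sP_1$. Then $R_n(Q'')\ge\kappa$. Also

$$
s\|P_1-P_0\|_\infty\le\|Q''-P_0\|_\infty+\|Q'-P_0\|_\infty.
$$

Thus $Q'$ or $Q''$ serves as $Q^*$, with $\delta=s\|P_1-P_0\|_\infty/2$. □

**LEMMA 3.3.** *A uniformly integrable family, convex or not, that satisfies* (b) *also satisfies Condition H.*

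PROOF. Take $P_0$ uniform, and identify the members of the family with their densities $g$ on $[0,1]$. Put

$$
v_k(g)=m\int_{J_k}g\,d\lambda,\qquad r_m=\frac1m\,\mathbb E\sup_g\sum_{k=1}^m\sigma_kv_k(g)\ge0,
$$

where the $\sigma_k$ are independent symmetric signs. We first show that $r_m\to0$, by coupling the signs with a sample so that each sign affects the mean reciprocal spacing only in its own cell.

*Step 1: the coupling.* Let $\Pi$ be a unit-rate Poisson process on $\mathbb R$. Let $\rho(x)$ be the reciprocal of the length of the gap of $\Pi$ containing $x$. This length has density $ye^{-y}$, so $\mathbb E\rho(x)=1$.

Fix $\beta\in(0,1/8)$. Let $O_k$ be the interval of length $2\beta$ centered at $k-1/2$, and let $\xi_k$ be the number of points of $\Pi$ in $O_k$. Let $C_k$ be the event that $(k-1,k)\setminus O_k$ contains exactly two points, one in $(k-1,k-1+\beta)$ and one in $(k-\beta,k)$. Define

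$$
s_k=1_{C_k}\bigl(1_{\{\xi_k=1\}}-2\beta\,1_{\{\xi_k=0\}}\bigr),\qquad1\le k\le m.
$$

The $s_k$ are independent and $|s_k|\le1$. Since $\Pr(\xi_k=1)=2\beta\Pr(\xi_k=0)$, each $s_k$ has mean zero given the points outside $O_k$.

Given $\Pi$, choose the signs independently with $\Pr(\sigma_k=\pm1\mid\Pi)=(1\pm s_k)/2$. Unconditionally they are independent and symmetric. For $\tau\in\{-1,1\}^m$,

$$
\mathbb E[\rho(x)\mid\sigma=\tau]=\mathbb E\Bigl[\rho(x)\prod_l(1+\tau_ls_l)\Bigr].
$$

Suppose $x\in(k-1,k)$ and $l\ne k$. On $C_l$, the window $O_l$ is separated from $x$ by a point of $\Pi$, so $\rho(x)$ does not depend on the points in $O_l$. Hence every term of the expanded product that contains $s_l$ has expectation zero. It follows that

$$
\mathbb E[\rho(x)\mid\sigma]=1+p\,\sigma_k\,\psi(x-k+1),\qquad x\in(k-1,k), \tag{3.2}
$$

where $p=\Pr(C_1\cap\{\xi_1=1\})=2\beta^3/e$ and $\psi(u)=\mathbb E[\rho(u)s_1]/p$.

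By the definition of $s_1$, $\psi(u)$ is the mean increase in $\rho(u)$, given $C_1$, when a uniform point is inserted into an empty window $O_1$. Let $a<b$ be the two points specified by $C_1$. The increase is zero for $u\notin(a,b)$. For $u\in(a,b)$, a gap of length between $1-2\beta$ and $1$ is replaced by one of length between $1/2-2\beta$ and $1/2+\beta$. The increase then lies between $1-8\beta$ and $1+16\beta$. Thus

$$
0\le\psi\le3\ \text{ on }(0,1),\qquad|\psi-1|\le16\beta\ \text{ on }[\beta,1-\beta]. \tag{3.3}
$$

*Step 2: $r_m\to0$.* For each sign vector $\sigma$, choose $g_\sigma$ for which $\sum_k\sigma_kv_k(g_\sigma)$ is within $1$ of its supremum. Let

$$
\omega(u)=\sup\Bigl\{\int_Ag\,d\lambda:\ \lambda(A)\le u,\ g\text{ in the family}\Bigr\}.
$$

Uniform integrability gives $\omega(u)\to0$ as $u\downarrow0$. By (3.2) and (3.3),

$$
\mathbb E\,\frac1m\int_0^mg_\sigma(x/m)\rho(x)\,dx\ge1+p\{r_m-m^{-1}-16\beta-2\omega(2\beta)\}.
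$$

The right side of (3.2) is at most $2$. Replacing $g_\sigma$ by $g_\sigma\wedge K$ therefore lowers the left side by at most $2\eta(K)$.

The points of $\Pi\cap(0,m)$, divided by $m$, form a uniform sample of Poisson size $\nu$ with mean $m$. For every spacing $I$ of this sample, including the two extreme ones, $\rho\le1/(m\lambda(I))$ on $mI$. Consequently

$$
\int_0^m(g_\sigma(x/m)\wedge K)\rho(x)\,dx\le\sum_I\Bigl(K\wedge\frac1{\lambda(I)}\int_Ig_\sigma\,d\lambda\Bigr)\le(\nu+1)\sup_QT_{\nu,K}(Q).
$$

By the insertion bound in Lemma 2.3 and $\mathbb E|\nu-m|\le\sqrt m$, the last expression has expectation at most $(m+1)\mathbb E\sup_QT_{m,K}(Q)+2K\sqrt m$. Statement (b) now yields

$$
p\Bigl\{\limsup_mr_m-16\beta-2\omega(2\beta)\Bigr\}\le2\eta(K).
$$

Let $K\to\infty$ and then $\beta\downarrow0$. This proves $r_m\to0$.

*Step 3: entropy.* Let $\zeta_k$ be independent standard normal variables. We use two standard inequalities for a bounded set $U\subset\mathbb R^m$ (Ledoux and Talagrand (1991), Section 4.2 and Theorem 3.18).

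- If the functions $\varphi_k$ are $h$-Lipschitz, then $\mathbb E\sup_U\sum\sigma_k\varphi_k(u_k)\le h\,\mathbb E\sup_U\sum\sigma_ku_k$.
- If $U$ contains $M$ points at mutual Euclidean distances at least $d$, then $d\sqrt{\log M}\le C\,\mathbb E\sup_U\sum\zeta_ku_k$, where $C$ is universal.

Fix $\varepsilon\in(0,1)$, put $K=1/\varepsilon$, and let $U$ consist of the vectors $u(g)=(v_k(g)\wedge K)_k$. Represent $\zeta_k$ as $\sigma_k|\zeta_k|$. Conditionally on the absolute values, apply the first inequality with $\varphi_k(v)=(|\zeta_k|\wedge h)(v\wedge K)$. This gives

$$
\frac1m\,\mathbb E\sup_U\sum_k\zeta_ku_k\le hr_m+K\,\mathbb E(|\zeta_1|-h)^+ .
$$

Since $h$ is arbitrary, the left side tends to zero. By the second inequality, a maximal $\varepsilon^2\sqrt m$-separated subset of $U$ has $e^{o(m)}$ elements.

Each $u(g)$ is within $\ell^1$ distance $\varepsilon^2m$ of an element $u'$ of this subset. Also $v_k(g)=u_k(g)$ for all but at most $\varepsilon m$ indices. Hence the distribution with density $g$ is $2\varepsilon$-dominated by $u'/m$, whose coordinates sum to at most $1$. □

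PROOF OF THEOREM 3.2. Statement (c) gives (3.1), which implies (b) because $T_{n,K}\le K$. Statement (b) and Lemma 2.3 give (3.1) in turn. This was the only consequence of Condition H used in proving Theorem 3.1, so (b) implies (a).

Suppose (b) fails. For some $K$ and $c\in(0,1/2]$, the expectation in (b) is at least $1+4c$ along an infinite set of sample sizes. By Lemma 2.3, almost surely, for all large $n$ in this set there is $Q\in\mathcal P$ with $T_{n,K}(Q)\ge1+2c$. Fix $P_1\in\mathcal P\setminus\{P_0\}$. Let $\hat P_n$ be the measure $Q^*$ of Lemma 3.2 whenever such a $Q$ exists, and $P_0$ otherwise. Then $R_n(\hat P_n)\ge0$ for all $n$, while almost surely $\|\hat P_n-P_0\|_\infty\ge\delta$ infinitely often. Thus (a) fails.

The last assertion follows from Lemma 3.3. □

*Remark 3.1.* Statement (a), like the theorems of SH, concerns all AMPS sequences. It is stronger than consistency of exact maximizers. For example, an exact maximizer over all continuous distributions gives mass $1/N$ to every spacing and is consistent in the Kolmogorov distance.

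When (b) fails, however, exact maximizers fail in a submodel. Consider

$$
\{P_0\}\cup\{Q\in\mathcal P:\|Q-P_0\|_\infty\ge\delta\}.
$$

The proof shows that the supremum of $R_n$ over this submodel is at least $\kappa$ infinitely often. Every sequence that comes within $o(1)$ of that supremum is therefore inconsistent. We do not claim that Condition H is necessary without convexity and uniform integrability.

Consistency in total variation requires exactly one more property.

**CONDITION W.** Every sequence in $\mathcal P$ that converges weakly to $P_0$ converges to it in total variation.

**THEOREM 3.3.** *Let $\mathcal P$ be any family containing the atomless distribution $P_0$. All AMPS sequences are strongly consistent in total variation if and only if they are all strongly consistent in the Kolmogorov distance and Condition W holds. In particular, Conditions H and W are sufficient. For a convex, uniformly integrable family they are necessary and sufficient.*

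PROOF. Sufficiency in the first assertion is immediate. Suppose Condition W fails. There are $Q_i\in\mathcal P$ converging weakly to $P_0$ with $\inf_i\|Q_i-P_0\|_1>0$. Since $P_0$ is atomless, almost surely $\prod_jY_j(Q_i)\to1$ as $i\to\infty$, for each fixed $n$. Let $\hat P_n$ be the first $Q_i$ for which this product is at least $1-1/n$. This is an AMPS sequence that is inconsistent in total variation. The other assertions follow from Theorems 3.1 and 3.2; the case $\mathcal P=\{P_0\}$ is trivial. □

**COROLLARY 3.1.** *If $\mathcal P$ contains $P_0$ and is totally bounded in total variation, every AMPS sequence is strongly consistent in total variation. A weakly compact family of atomless distributions has this property at each of its members if and only if it is compact in total variation.*

PROOF. The cell probabilities of a finite $\varepsilon^2$-net show that $H_m(\varepsilon,\mathcal P)$ is bounded in $m$. Condition W holds because the total variation closure of $\mathcal P$ is compact.

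Conversely, Condition W at every member makes the identity map from the weak topology to the total variation topology continuous on $\mathcal P$. This map preserves compactness. □

The total variation distance already plays a role in Shao (2001), and we claim no priority for the sufficiency part of this corollary.

We next recover Theorem 3.1 of SH. Suppose the members of $\mathcal P\ni P_0$ have Lebesgue densities $f_P$, and that $\mathcal P$ is dense in a compact metric space $(\bar{\mathcal P},d)$. For $P\in\bar{\mathcal P}$, put

$$
S_P(x,r)=\sup\{f_Q(x):Q\in\mathcal P,\ d(Q,P)<r\},\qquad\gamma_P(x)=\lim_{r\downarrow0}S_P(x,r).
$$

The hypotheses of SH are the following.

(i) For each $P\in\bar{\mathcal P}$, the functions $S_P(\cdot,r)$ are measurable and $\int\gamma_P\,d\lambda\le1$.

(ii) For each $P\in\bar{\mathcal P}$, $\lim_{M\to\infty}\lim_{r\downarrow0}P_0\bigl(\overline{\{x:S_P(x,r)\ge M\}}\bigr)=0$.

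(iii) For $P\in\bar{\mathcal P}\setminus\mathcal P$, the set $\{\gamma_P\ne f_{P_0}\}$ has positive Lebesgue measure.

**COROLLARY 3.2.** *Under* (i) *and* (ii), *$H_m(\varepsilon,\mathcal P)$ is bounded in $m$ for each $\varepsilon$, and Condition W holds. Hence every AMPS sequence is strongly $L^1$ consistent. Under* (i)–(iii), *also $d(\hat P_n,P_0)\to0$ almost surely.*

PROOF. Fix $P\in\bar{\mathcal P}$ and $\varepsilon>0$. By (ii), there are $r>0$ and a finite union $C$ of compact intervals such that $P_0(C^c)<\varepsilon$ and $S_P(\cdot,r)$ is bounded on $C$. By dominated convergence we can reduce $r$ so that

$$
\int_C\{S_P(x,r)-\gamma_P(x)\}\,dx\le\varepsilon^2. \tag{3.4}
$$

At most $\varepsilon m+O(1)$ cells are not contained in $C$. For large $m$, every $Q\in\mathcal P$ with $d(Q,P)<r$ is therefore $3\varepsilon$-dominated by $(\int_{J_k}\gamma_P\,d\lambda)_k$. Finitely many such balls cover $\bar{\mathcal P}$, which proves the first assertion.

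Let $Q_i\in\mathcal P$ converge weakly to $P_0$. Every subsequence has a further subsequence that converges in $d$ to some $P\in\bar{\mathcal P}$. Work along the latter, with $C$ and $r$ as above. For each interval $I\subset C$ and each $r'\le r$,

$$
P_0(I)=\lim_iQ_i(I)\le\int_IS_P(x,r')\,dx.
$$

Letting $r'\downarrow0$ gives $f_{P_0}\le\gamma_P$ a.e. on $C$. Since $\varepsilon$ is arbitrary, this inequality holds a.e. on $\mathbb R$, and (i) forces $\gamma_P=f_{P_0}$ a.e. Now (3.4) and $Q_i(C^c)\to P_0(C^c)$ imply

$$
\limsup_i\int(f_{Q_i}-f_{P_0})^+d\lambda\le\varepsilon^2+\varepsilon.
$$

This proves Condition W.

Under (iii), the limit $P$ must belong to $\mathcal P$. Then $f_P\le\gamma_P=f_{P_0}$ a.e., so $P=P_0$. Thus weak convergence to $P_0$ also implies convergence in $d$. □

*Example 3.1.* Let $f$ be a density that is unbounded on every interval, and consider $f(x-\theta)$ for $0\le\theta\le1$. With these versions and the weak topology, every envelope $S_P$ is identically infinite, so (i) and (ii) fail. The family is compact in $L^1$, and Corollary 3.1 applies.

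*Example 3.2.* Let $Q_i$ have density $1+\sin(2\pi ix)$ on $[0,1]$, for $i=0,1,2,\ldots$, and let $P_0=Q_0$. For $i\ge m/\varepsilon$, the measure $Q_i$ is $\varepsilon$-dominated by the uniform vector. Thus $H_m(\varepsilon,\mathcal P)=O(\log m)$, and all AMPS sequences are consistent in the Kolmogorov distance.

Condition W fails, because $Q_i\to P_0$ weakly but not in $L^1$. Hence this family is not totally bounded in total variation. By Corollary 3.2, no choice of versions or compactification satisfies (i) and (ii).

## 4. Universal consistency for mixtures of unimodal distributions

The following condition does not refer to $P_0$. We write $\operatorname{Var}$ for the total variation of a function on $\mathbb R$. A subdensity is a nonnegative function with integral at most $1$.

**CONDITION V.** For every $\varepsilon>0$ and $M>0$ there is a sequence $v_n=o(n)$ such that each $Q\in\mathcal P_n$ admits a subdensity $q$ with

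$$
\|Q-q\lambda\|_1\le\varepsilon\quad\text{and}\quad\operatorname{Var}(q\wedge M)\le v_n.
$$

**THEOREM 4.1.** *If $P_0$ has a Lebesgue density and $(\mathcal P_n)$ satisfies Condition V, then Condition H holds and every AMPS sequence is strongly consistent in total variation.*

PROOF. Fix $\varepsilon$ and $L$, and put $m=Ln$. Choose $a>0$ with $P_0([-a,a]^c)\le\varepsilon$. Choose $M$ such that $\lambda(A)\le2/M$ implies $P_0(A)\le\varepsilon$, and put $b=2a/\varepsilon$. Given $Q\in\mathcal P_n$, take $q$ from Condition V with parameters $\varepsilon^2$ and $M$.

Fix a positive integer $r$, and group the cells into consecutive blocks of $r$ cells, the last possibly shorter. Discard the following cells:

- those not contained in $[-a,a]$, at most $\varepsilon m+2$ in number;
- those contained in $[-a,a]$ and longer than $b/m$, at most $\varepsilon m$;
- those on which $q\ge M/2$ throughout, at most $\varepsilon m$, since their union has Lebesgue measure at most $2/M$;
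- those on which $q\wedge M$ has oscillation at least $M/2$, at most $2v_n/M$;
- those in blocks on which $q\wedge M$ has oscillation greater than $\varepsilon/b$, at most $rbv_n/\varepsilon$;
- those with $Q(J_k)>\int_{J_k}q\,d\lambda+\varepsilon/m$, at most $\varepsilon m$.

On each remaining cell, $q<M$. On each block, round the infimum of $q\wedge M$ down to a multiple of $\varepsilon/b$; on an unbounded block the result is zero. Let $w_k$ be the integral over $J_k$ of the resulting step function. Then $\sum_kw_k\le1$, and each remaining cell satisfies $Q(J_k)\le w_k+3\varepsilon/m$. Hence, for large $n$,

$$
H_m(5\varepsilon,\mathcal P_n)\le\lceil m/r\rceil\log(1+Mb/\varepsilon).
$$

Since $r$ is arbitrary, Condition H follows. By Theorem 3.1, $\Delta_n(\hat P_n)\to0$ almost surely.

For convergence in total variation we choose the constants anew. Given $\varepsilon>0$, take a step function $h$ with $0\le h\le M$, vanishing outside some $[-a,a]$, such that $\|h\lambda-P_0\|_1\le\varepsilon$. Take $q$ from Condition V for $Q=\hat P_n$, with parameters $\varepsilon$ and $M$. Put $u=(h-q)^+=(h-(q\wedge M))^+$. Then

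$$
\|\hat P_n-P_0\|_1\le2\Bigl(2\varepsilon+\int u\,d\lambda\Bigr),\qquad\operatorname{Var}(u)\le\operatorname{Var}(h)+v_n.
$$

Fix $b,\ell>0$. Every spacing belongs to at least one of three classes.

First, the spacings on which $u>0$ throughout contribute at most $\Delta_n(\hat P_n)+2\varepsilon$ to $\int u\,d\lambda$, since $u=h-q$ there.

Second, consider spacings on which $u$ has a zero and $\lambda(I_j\cap[-a,a])\le\ell/N$. On each of them, $u$ is bounded by its variation over that spacing. Together they contribute at most $\ell\operatorname{Var}(u)/N=o(1)$.

Third, at most $2aN/\ell$ spacings have $\lambda(I_j\cap[-a,a])>\ell/N$. Since $u\le h$, they contribute at most $\varepsilon+2ab/\ell+B_n(b)$.

Lemma 2.1 now gives, almost surely,

$$
\limsup_n\|\hat P_n-P_0\|_1\le2\bigl(5\varepsilon+2ab/\ell+3e^{-b/2}\bigr).
$$

Let $\ell\to\infty$, then $b\to\infty$, then $\varepsilon\downarrow0$. □

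*Remark 4.1.* A unimodal density, taken maximal at its mode, has $\operatorname{Var}(q\wedge M)\le2M$. Theorem 4.1 therefore contains Theorem 4.1 of SH.

It also contains the consistency result of Shao and Hahn (1999b) in the case of distributions with densities. A nonincreasing hazard rate gives a unimodal density. For a nondecreasing hazard rate, let $q$ be the density cut off where the survival function $S$ reaches $\varepsilon$. Before that point, $q(y)\ge q(x)S(y)/S(x)$ for $x<y$. The downward variation of $q\wedge M$ is then at most $M(1+\log(1/\varepsilon))$, so Condition V holds with bounded $v_n$.

In the rest of the paper, $\mathcal M_k$ denotes either of two models:

(A) all mixtures of at most $k$ unimodal densities;

(B) all mixtures of at most $k$ densities $s^{-1}f((x-\mu)/s)$, with $\mu\in\mathbb R$ and $s>0$, where $f$ is an arbitrary fixed density.

Weights, locations and scales are unrestricted. Model (B) includes normal mixtures, whose likelihood is unbounded as soon as $k\ge2$.

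**THEOREM 4.2.** *Let $P_0\in\mathcal M_{k_0}$ and $k_n\ge k_0$. All AMPS sequences in $\mathcal M_{k_n}$ are strongly $L^1$ consistent if and only if $k_n/n\to0$. If $k_n/n\not\to0$, some AMPS sequence almost surely fails to converge to $P_0$ even in the Kolmogorov distance.*

PROOF. Suppose $q=\sum_{i\le k}q_i$, with each $q_i$ nonnegative and unimodal. Then $q\wedge M=(\sum_i(q_i\wedge M))\wedge M$, so $\operatorname{Var}(q\wedge M)\le2Mk$. This gives Condition V for model (A) when $k_n=o(n)$.

For model (B), approximate $f$ within $\varepsilon$ in $L^1$ by a step subdensity with $r$ steps. Making this replacement in every component changes a mixture by at most $\varepsilon$ in $L^1$. The result is a sum of at most $rk_n$ unimodal functions, so Condition V holds again. Theorem 4.1 proves sufficiency.

Now suppose $k_n\ge\alpha n$ for infinitely many $n$, where $0<\alpha\le1/3$. For these $n$, put $\ell=\lfloor\alpha n/2\rfloor$. Since $1-e^{-1/2}>1/3$, Lemma 2.1 shows that almost surely, for large $n$, at least $\ell$ spacings satisfy $ND_j\le1/2$.

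For each of $\ell$ such spacings, choose a component giving it probability at least $3/4$. This is possible by taking a small scale. Let $Q$ be the equally weighted mixture of these components. On the chosen spacings, $Y_j(Q)\ge3N/(2\ell)$. With $K=4/\alpha$, it follows that $T_{n,K}(Q)\ge3/2$ for large $n$.

Apply Lemma 3.2 with $c=1/4$ and a fixed $P_1\in\mathcal M_1\setminus\{P_0\}$. The resulting $Q^*$ has at most $k_0+\ell+1\le k_n$ components for large $n$. Use $Q^*$ as the estimate whenever this construction is available, and $P_0$ otherwise. This is an AMPS sequence, and almost surely it is at Kolmogorov distance at least $\delta$ from $P_0$ infinitely often. □

The true density need not be a finite mixture for the positive result to be useful.

**COROLLARY 4.1.** *Suppose $P_0\le CP_1$ for some constant $C$ and some $P_1\in\bigcup_k\mathcal M_k$. Let $k_n\to\infty$ and $k_n=o(n)$. If $\hat P_n\in\mathcal M_{k_n}$ satisfies*

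$$
R_n(\hat P_n)\ge\sup_{Q\in\mathcal M_{k_n}}R_n(Q)-o(1)\quad\text{a.s.},
$$

*then $\|\hat P_n-P_0\|_1\to0$ almost surely.*

PROOF. Condition V was verified above, so it suffices to prove (2.1). In either model, finite mixtures are $L^1$ dense among all densities. To see this, convolve with a component of small scale, then discretize the mixing distribution using the $L^1$ continuity of translation.

Fix $t,s,\theta\in(0,1)$. Choose a finite mixture $Q$ with $\|Q-P_0\|_1\le\theta$, and let $P^*=(1-t)Q+tP_1$. Then $Y_j(P^*)\ge t/C$ for every $j$. Moreover, $Y_j(P^*)\ge(1-t)^2$ unless $Y_j(Q)<1-t$.

The spacings with $Y_j(Q)<1-t$ have total $P_0$-probability at most $\theta/t$. At most $N\theta/(ts)$ of them can therefore have $ND_j>s$. By Lemma 2.1 and $C\ge1$, almost surely

$$
\liminf_nR_n(P^*)\ge2\log(1-t)-\Bigl(s+\frac\theta{ts}\Bigr)\log\frac Ct.
$$

The measure $P^*$ belongs to $\mathcal M_{k_n}$ for large $n$. Letting $\theta$, then $s$, then $t$ decrease to zero along sequences proves (2.1). □

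*Remark 4.2.* For normal mixtures, Corollary 4.1 covers every bounded density of compact support. For Cauchy mixtures, it covers every density $f_0$ for which $(1+x^2)f_0(x)$ is bounded. Neither case requires a penalty or a lower bound on the scales.
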